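# RANDOM APPROXIMATIONS TO THE MEAN INTEGRATED SQUARE ERROR: FINITE VARIANCE AND LARGE FAMILIES OF ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Marron and Härdle (1986) proved that the Integrated Square Error (ISE) and the Average Square Error (ASE) are almost surely equivalent to the Mean Integrated Square Error, uniformly over polynomially many delta sequence estimators. They assumed moments of all orders. Here there are $n^J$ estimators, $J$ may grow with $n$, and the summands are assumed to have a square integrable envelope. Let $\Sigma_n$ be the sum of the $J$ largest sample values of this envelope.

Under regularity bounds satisfied by the usual estimators, and for smoothing parameters $\lambda\ge Jn^\eta$ with $\eta>0$, the equivalence holds for ISE if $\Sigma_n^2/n\to0$. It holds for ASE if $\lambda=O(n/\log n)$ and $\chi\Sigma_n^2/n\to0$, where $\chi$ is an explicit function of $\lambda Jn^{-1}\log n$. For a certain family of regressograms, both conditions on $\Sigma_n$ are also necessary, for every error distribution with finite variance. Thus finite variance is enough for polynomial families, while for larger families ASE can fail where ISE does not. A companion theorem, which needs no envelope, contains the original results.

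## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with distribution $F$. Let $g$ be a curve determined by $F$, such as a density, regression function or hazard function. Given a weight function $w\ge0$, the accuracy of an estimator $\hat g$ may be measured by

$$\mathrm{ISE}=\int(\hat g-g)^2w\,dF,\qquad \mathrm{ASE}=n^{-1}\sum_{i=1}^n[\hat g(X_i)-g(X_i)]^2w(X_i),$$

or by $\mathrm{MISE}=E(\mathrm{ISE})$. Simulation studies, and proofs about smoothing parameter selection, depend on knowing that for a family $\Lambda_n$ of estimators

$$\max_{\Lambda_n}|\mathrm{ISE}/\mathrm{MISE}-1|\to0\quad\text{a.s.},\tag{1.1}$$

$$\max_{\Lambda_n}|\mathrm{ASE}/\mathrm{MISE}-1|\to0\quad\text{a.s.}\tag{1.2}$$

Wegman (1972) proposed ASE as a substitute for MISE, and Steele (1978) showed that the substitution can fail. Hall (1982) and Marron (1986) justified it for kernel density estimators. Marron and Härdle (1986), called MH below, proved (1.1) and (1.2) for general delta sequence estimators. They assumed polynomially many estimators, smoothing parameters between $n^\epsilon$ and $n^{1-\epsilon}$, and bounds on moments of every order.

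For kernel estimators of a bounded density, comparisons of ISE and MISE over a continuum of bandwidths appear in Stone (1984) and Nolan and Pollard (1987). Dependent data were studied by Vieu (1991), Kim and Cox (1995) and Claeskens and Hall (2002). The closest general result known to me is Proposition 4.1 of Lerasle, Magalhães and Reynaud-Bouret (2016). For bounded densities and bounded kernels it yields (1.1) when $\log^2(n\#\Lambda_n)=o(n\,\mathrm{MISE})$, and it does not treat ASE. For bounded summands, the inequality of Bousquet (2002) allows somewhat larger families in (1.1). The case of Theorem 4 below that concerns ISE with bounded summands is therefore not claimed as new.

The aim of this paper is to determine how the tails of the data limit the size of $\Lambda_n$. Theorems 1 and 2 give criteria for (1.1) and (1.2) under a square integrable envelope. Theorem 3 shows that the criteria are exact for each error distribution, in a family of regressograms with $Jn^\eta\le\lambda\le n/\log n$. The criterion for ASE has an extra factor, because the points at which the error is evaluated can gather where the error is large.

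Several ideas are borrowed. The martingale decomposition of ISE is that of Hall (1984), and exponential bounds for such martingales were developed by Houdré and Reynaud-Bouret (2003). Lemma 1 is the inequality of Freedman (1975), with truncation in the manner of Fuk and Nagaev (1971). The use of the largest summands to control a sum comes from Talagrand's inequalities; see Ledoux and Talagrand (1991, Chapter 6). Given the responses, the ISE in Theorem 3 is the squared norm of a hashed vector. Freksen, Kamma and Larsen (2018) found tight bounds for such norms, with random signs, in terms of the largest coordinate.

Section 2 fixes notation and Section 3 states the theorems. Section 4 treats ratio estimators, and Section 5 gives examples. The proofs are in Sections 6 and 7.

## 2. Delta Sequence Estimators

The estimators have the form

$$\hat g(x)=n^{-1}\sum_{j=1}^n\delta_\nu(x,X_j),\qquad \nu\in\Lambda_n,\qquad \#\Lambda_n\le n^J,$$

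where $J=J_n$ is a positive integer. One may think of $J$ as the number of tuning constants, each having $n$ possible values. The index $\nu$ is usually suppressed. Constants $C$ do not depend on $n$ or $\nu$, and all $o$ and $O$ terms are uniform in $\nu$. The norm of $L^p(F)$ or $L^p(F\times F)$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$.

Define the centered kernel and the bias by

$$a(x,y)=w(x)^{1/2}[\delta(x,y)-E\delta(x,X)],\qquad \beta(x)=w(x)^{1/2}[E\delta(x,X)-g(x)].$$

Put

$$V=\|a\|^2,\qquad L=n\,\mathrm{MISE}=n\|\beta\|^2+V,\qquad c(y)=\|a(\cdot,y)\|,\qquad r(x)=\|a(x,\cdot)\|.$$

It is assumed that $0<L<\infty$. Let $\sigma$ be the norm of the integral operator on $L^2(F)$ with kernel $a$. For a histogram with $\lambda$ cells, typically $V$ and $r^2$ have order $\lambda$, while $\sigma$ and $\beta$ are bounded.

## 3. Approximation Theorems for Delta Sequence Estimators

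Assume that there are $\eta>0$ and a function $G\ge1$, not depending on $n$ or $\nu$, such that

$$EG(X)^2<\infty,\qquad c(y)\le L^{1/2}G(y)\ \text{ for all }y,\qquad J\sigma^2\le Cn^{-\eta}L.\tag{3.1}$$

Let $\Sigma_n$ be the sum of the $J$ largest of $G(X_1),\dots,G(X_n)$, or of all of them if $J>n$.

**Theorem 1.** *Under (3.1), if $\Sigma_n^2/n\to0$ a.s., then (1.1) holds.*

For ASE, assume also that each $\nu$ has a smoothing parameter $\lambda=\lambda(\nu)$ with

$$C^{-1}Jn^\eta\le\lambda\le Cn/\log n,\tag{3.2}$$

and that for all $x$ and $y$,

$$\lambda\sigma^2+\lambda\beta(x)^2+r(x)^2\le CL,\qquad |a(x,y)|\le(\lambda L)^{1/2}G(y).\tag{3.3}$$

Define

$$z=\frac{\lambda J\log n}{n},\qquad \chi=\frac{z}{\log(1+z)}.$$

Note that $1\le\chi\le1+z\le CJ$. Informally, a cell of probability $1/\lambda$ holds about $n/\lambda$ observations, but among $n^J$ partitions some cell can hold $\chi$ times as many.

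**Theorem 2.** *Under (3.1)–(3.3), if $\max_\nu\chi\,\Sigma_n^2/n\to0$ a.s., then (1.2) holds.*

To see that these criteria are exact, let $X=(Z,Y)$. Here $Z$ is uniform on $[0,1)$, and $Y$ is independent of $Z$ with mean 0 and variance 1. The regression function is $g=0$. Take $w=1$, and let $\lambda=\lambda_n$ be an integer. For $\nu=1,\dots,n^J$, partition $[0,1)$ into $\lambda$ cells according to the $\nu$-th digit in base $\lambda$. The corresponding regressogram with known marginal is

$$\hat g(x)=\lambda n^{-1}\sum_jY_j\,1\{Z_j\text{ lies in the cell of }x\}.\tag{3.4}$$

Here $L=r^2=\lambda$, $\sigma=1$ and $\beta=0$, and one may take $G=1+|Y|$.

**Theorem 3.** *Let $Y$ have any distribution with mean 0 and variance 1, and suppose $Jn^\eta\le\lambda\le n/\log n$ for some $\eta>0$ and all large $n$. For the family (3.4), (1.1) holds if and only if $\Sigma_n^2/n\to0$ a.s., and (1.2) holds if and only if $\chi\Sigma_n^2/n\to0$ a.s.*

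Necessity is asserted for this family. A family with more structure, such as nested partitions, may behave better.

For bounded errors $\Sigma_n\asymp J$, and for normal errors $\Sigma_n\asymp J(\log n)^{1/2}$ a.s. So for $\lambda\asymp n^\alpha$ with $1/2<\alpha<1$, the criteria of Theorem 3 read as follows.

| Errors | (1.1) holds if and only if | (1.2) holds if and only if |
|---|---|---|
| bounded | $J^2=o(n)$ | $\lambda J^3=o(n^2)$ |
| normal | $J^2\log n=o(n)$ | $\lambda J^3\log n=o(n^2)$ |

**Corollary.** *Suppose $EG(X)^q<\infty$ for some $q\ge2$, and put $\theta=(q-2)/(2q-2)$. Under (3.1), $J=O(n^\theta)$ implies (1.1). Under (3.1)–(3.3), $J\chi^{1-\theta}=O(n^\theta)$ implies (1.2). In particular, $q=2$ suffices in both statements when $\#\Lambda_n$ grows polynomially.*

Indeed $J=o(n)$, so by the strong law the $J$ largest values of $G(X_j)^q$ sum to $o(n)$ a.s. Hölder's inequality gives $\Sigma_n=o(J^{1-1/q}n^{1/q})$. Hence $\chi\Sigma_n^2/n=o\{(J\chi^{1-\theta}n^{-\theta})^{2-2/q}\}$, and the same holds with $\chi$ replaced by 1.

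The envelope in (3.1) is not implied by the conditions of MH. The next theorem does without it. Put $t=30J\log n$, and for a function $\phi$ of one or two observations define

$$[\phi]=\inf_{8\le p\le\infty}e^{t/p}\|\phi\|_p .$$

Write $a_0(x)=a(x,x)$.

**Theorem 4.** *If*

$$t\sigma^2+t^2[c]^2/n=o(L),\tag{3.5}$$

*then (1.1) holds. If in addition*

$$t[\beta]^2+t^2[r]^2/n+t^3[a]^2/n^2+[a_0]^2/n=o(L),\tag{3.6}$$

*then (1.2) holds.*

Section 5 shows that this contains Theorems 1 and 2 of MH.

## 4. Approximation Theorems for Fractional Delta Sequence Estimators

Now let $\hat g=\sum_j\delta(\cdot,X_j)\big/\sum_j\delta'(\cdot,X_j)$. Following MH, suppose that $\hat D=n^{-1}\sum_j\delta'(\cdot,X_j)$ satisfies

$$\max_\nu\sup_{x:\,w(x)>0}|\hat D(x)/D(x)-1|\to0\quad\text{a.s.}\tag{4.1}$$

for some function $D>0$. Put $\delta^*(x,y)=[\delta(x,y)-g(x)\delta'(x,y)]/D(x)$. Let $\hat g^*$ be the delta sequence estimator built from $\delta^*$, and let $\mathrm{MISE}^*$ be its MISE as an estimator of the zero function.

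**Theorem 5.** *Assume (4.1). If $\hat g^*$ satisfies the hypotheses of Theorem 1, 2 or 4, then the corresponding conclusion holds for $\hat g$, with $\mathrm{MISE}^*$ in place of MISE.*

This follows at once from the identity $\hat g-g=(D/\hat D)\hat g^*$.

## 5. Examples

In the first two examples it is assumed that $w$ is bounded, that $\lambda\ge C^{-1}Jn^\eta$, and that $V\ge C^{-1}\lambda$. The last bound is the usual order of the variance, and it follows from the conditions of MH. The upper bound in (3.2) is needed only for ASE.

**Kernel and histogram estimators.** Suppose that $w^{1/2}g$ is bounded and $|w(x)^{1/2}\delta(x,y)|\le k(x,y)G_0(y)$. Here $G_0\ge1$ is square integrable, and

$$0\le k\le C\lambda,\qquad \int k(x,y)\,dF(x)\le C,\qquad \int k(x,y)G_0(y)^2\,dF(y)\le C.$$

By the Schwarz inequality, $\sigma$ and $\beta$ are bounded, $r^2\le C\lambda$, $c^2\le C\lambda G_0^2$ and $|a|\le C\lambda G_0$. So (3.1) and (3.3) hold with $G=CG_0$.

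Let the density of the observations, or of the design variable $Z$, be bounded. With $G_0=1$, the display covers histograms with cells of volume $1/\lambda$. It also covers kernel density estimators with a bounded integrable kernel and any bandwidth matrix $H$, where $\lambda=|\det H|^{-1}$.

With $G_0=1+|Y|$, it covers the corresponding regression estimators with known marginal, and $\delta^*$ for the Nadaraya–Watson estimator. For these the design density should be bounded below where $w>0$. The only condition on the response is that $E(Y^2\mid Z)$ be bounded, whereas MH require this of every conditional moment.

A family with growing $J$ arises from a compactly supported kernel, when a bandwidth in $[h,2h]$ is chosen from $n$ values separately on each of $J$ regions.

A continuum of estimators can also be treated. Suppose each member has a neighbor in $\Lambda_n$ for which $w(x)^{1/2}\delta(x,y)$ differs by at most $n^{-1/2}G(y)$. The square roots of ISE, ASE and MISE then differ by $O(n^{-1/2})$ a.s., which is negligible because $L\to\infty$. For a compactly supported Lipschitz kernel, any set of matrices with $\|H\|,\|H^{-1}\|\le n^C$ has such a net of polynomial size. This gives the extension to matrix bandwidths that MH anticipated.

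**Orthogonal series estimators.** Let $Z$ be uniform on $[0,1]$, let $w=1$, and let $E(Y^2\mid Z)$ be bounded. Estimate the regression function from any $\lambda$ members of a uniformly bounded orthonormal basis. Bessel's inequality gives $\sigma\le C$. Orthonormality gives $r^2\le C\lambda$ and $c^2\le C\lambda(1+|Y|)^2$, and clearly $|a|\le C\lambda(1+|Y|)$. If the coefficients of $g$ are absolutely summable, then $\beta$ is bounded. So (3.1) and (3.3) hold.

**The conditions of MH.** Their $\tilde w$ is the present $w$, and their conditions are numbered as in the report version of their paper. By MH(3.2), $J$ is bounded. Hence $[\phi]\le n^{C/k}\|\phi\|_{2k}$ for every $k\ge4$. By MH(3.3), $C^{-1}n^\epsilon\le\lambda\le Cn^{1-\epsilon}$, and by MH(3.5) and MH(3.7), $L\ge C^{-1}\lambda$.

Their condition on $\tilde\delta$ gives $\sigma^4\le\iint\tilde\delta^2\,dF\,dF\le C\lambda$. Condition MH(3.4), with $k+1$ variables and $2k$ factors, gives $\|c\|_{2k}^2\le C_k\lambda^{3/2}$. Taking $k$ large proves (3.5).

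When $w$ is bounded, MH(3.4) also gives $\|r\|_{2k}^2\le C_k\lambda^{3/2}$ and $\|a\|_{2k}\le C_k\lambda$. Then MH(3.10) gives $\|a_0\|_{2k}\le C_k\lambda$. Finally MH(3.8) gives

$$\|\beta\|_{2k}^2\le C_k(L/n)^{1/k}\lambda^{(1-1/k)(1-\epsilon)}\le C_k'L\lambda^{-\epsilon/2}.$$

Taking $k$ large proves (3.6).

## 6. Proofs of Theorems 1, 2 and 4

Throughout, $t=30J\log n$. Call an event *rare* if its probability is $O(n^7e^{-t/2})$, uniformly in the indices on which it depends. Each argument uses $O(n^2)$ rare events for each $\nu$, so their union has probability $O(n^{-5})$. By the Borel–Cantelli Lemma, almost surely none of them occurs for large $n$. The word *eventually* will mean almost surely for all large $n$, simultaneously for all $\nu$ and all other indices involved.

**Lemma 1.** *Let $\Delta_j$ be martingale differences, put $W_k=\sum_{j\le k}E(\Delta_j^2\mid\mathcal F_{j-1})$, and let $x,u,v>0$. Outside an event of probability at most $2\exp\{-(x/2u)\log(1+xu/v)\}$,*

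$$\Big|\sum_{j\le k}\Delta_j\Big|\le x+\sum_{j\le k}(|\Delta_j|-u)_+\quad\text{for every }k\text{ with }W_k\le v.$$

*Proof.* Put $T_j=\min(\Delta_j,u)$. Then $E(T_j\mid\mathcal F_{j-1})\le0$ and $T_j^2\le\Delta_j^2$. For $b>0$ and $\psi=(e^{bu}-1-bu)/u^2$, one has $e^{bT_j}\le1+bT_j+\psi T_j^2$. So $\exp(b\sum_{j\le k}T_j-\psi W_k)$ is a nonnegative supermartingale.

Take $b=u^{-1}\log(1+xu/v)$. By the maximal inequality, the probability that $\sum_{j\le k}T_j>x$ and $W_k\le v$ for some $k$ is at most $\exp\{-vu^{-2}h(xu/v)\}$, where

$$h(y)=(1+y)\log(1+y)-y\ge\tfrac12y\log(1+y).$$

Now use $\Delta_j\le T_j+(|\Delta_j|-u)_+$, and repeat the argument for $-\Delta_j$. ∎

The number $(x/2u)\log(1+xu/v)$ will be called the *exponent*, and the sum of positive parts the *excess*. An exponent of at least $t$ makes the exceptional event rare.

One special case is used often. Let $T_j\in[0,u]$ be adapted, with conditional means $\mu_j$. Taking $v=u\mu$ shows that

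$$\sum\mu_j\le\mu\quad\text{implies}\quad\Big|\sum(T_j-\mu_j)\Big|\le x,\qquad\text{with exponent }\frac{x}{2u}\log\Big(1+\frac x\mu\Big).\tag{6.1}$$

Fix an integer $m$, and divide $\{1,\dots,n\}$ into $m$ consecutive blocks of size at most $2n/m$. Let $I_i^-$ and $I_i^+$ be the sets of indices in the block of $i$ that precede and follow $i$. Write $\xi_j=a(\cdot,X_j)$. A *partial sum* is a function

$$s=s_0+\sum_{j\in I}\xi_j,$$

where $s_0$ is $0$ or $n\beta$, and $I$ is $\{1,\dots,n\}$, the complement of a block, or one of the $I_i^\pm$. There are $O(n)$ partial sums. Three properties will be established for them:

$$\big|\,\|s\|^2-\|s_0\|^2-\#I\cdot V\,\big|\le\epsilon nL,\tag{6.2}$$

$$s(X_i)^2\le u\quad\text{for }i\notin I,\tag{6.3}$$

$$\|s\|_4^4\le v.\tag{6.4}$$

If (6.2) holds eventually for each $\epsilon>0$, then (1.1) follows on taking $s_0=n\beta$ and $I=\{1,\dots,n\}$.

**Lemma 2.** *Let $0<\epsilon\le1/8$, $U>0$ and $R^2=4nL$. Outside an event with exponent*

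$$\frac{\epsilon R}{2U}\log\Big(1+\frac{\epsilon RU}{n\sigma^2}\Big),$$

*the inequalities*

$$\Big|\sum_{j\in I}c(X_j)^2-\#I\cdot V\Big|\le3\epsilon nL,\qquad \sum_{j\in I}(c(X_j)-U)_+\le\epsilon R\tag{6.5}$$

*imply (6.2) with $19\epsilon$ in place of $\epsilon$.*

*Proof.* Relabel $I$ as $1,2,\dots$. Put $S_k=s_0+\sum_{j\le k}\xi_j$ and $\Delta_j=\langle S_{j-1},\xi_j\rangle1\{\|S_{j-1}\|\le R\}$. Then $|\Delta_j|\le Rc(X_j)$ and $W_k\le nR^2\sigma^2$. Lemma 1, with $x=\epsilon R^2$ and $u=RU$, gives $|\sum_{j\le k}\Delta_j|\le2\epsilon R^2$ for all $k$.

As long as all the indicators equal one,

$$\|S_k\|^2=\|s_0\|^2+\sum_{j\le k}c(X_j)^2+2\sum_{j\le k}\Delta_j\le R^2/2+4\epsilon R^2\le R^2 .$$

By induction they all equal one. The identity for the last $k$ gives the result. ∎

Define $\mathrm{ASE}^\circ$ by

$$n^3\mathrm{ASE}^\circ=\sum_i\Big[n\beta(X_i)+\sum_{j\ne i}a(X_i,X_j)\Big]^2 .$$

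By the triangle inequality,

$$|\mathrm{ASE}^{1/2}-(\mathrm{ASE}^\circ)^{1/2}|^2\le n^{-3}\sum_ia(X_i,X_i)^2.\tag{6.6}$$

**Lemma 3.** *Suppose that for each $m$ and each $\epsilon\in(0,1)$ there are nonrandom $u\ge2nL$ and $v>0$ such that (6.2)–(6.4) hold eventually, and such that for large $n$*

$$\frac{\epsilon n^2L}{2u}\log\Big(1+\frac{\epsilon nLu}{v}\Big)\ge t.\tag{6.7}$$

*Then (1.2) holds for $\mathrm{ASE}^\circ$.*

*Proof.* Take $\epsilon=m^{-2}$. For a block $B$ put $s_B=n\beta+\sum_{j\notin B}\xi_j$, and put $s_i^\pm=\sum_{j\in I_i^\pm}\xi_j$. For $i\in B$, the $i$-th bracket in $\mathrm{ASE}^\circ$ equals

$$s_B(X_i)+s_i^-(X_i)+s_i^+(X_i).$$

Given the observations outside $B$, the variables $s_B(X_i)^2-\|s_B\|^2$, $i\in B$, are martingale differences. So are the $s_i^-(X_i)^2-\|s_i^-\|^2$ in increasing order of $i$, and the $s_i^+(X_i)^2-\|s_i^+\|^2$ in decreasing order. Eventually all these differences are at most $u$ in absolute value, and their conditional variances are at most $v$. By Lemma 1 and (6.7), each of the $m+2$ sums is eventually at most $\epsilon n^2L$ in absolute value.

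By (6.2), $\|s_B\|^2=nL(1+O(1/m))$ and $\|s_i^\pm\|^2=O(nL/m)$. Therefore

$$\sum_B\sum_{i\in B}s_B(X_i)^2=n^2L(1+O(1/m)),\qquad \sum_is_i^\pm(X_i)^2=O(n^2L/m),$$

with absolute implied constants. Apply the triangle inequality in $\mathbb R^n$, and let $m\to\infty$. ∎

**Proof of Theorem 1.** Write $G_j=G(X_j)$. Since $G\ge1$, the hypothesis forces $J=o(n^{1/2})$. Every $G_j$ outside the $J$ largest is at most $\Sigma_n/J$. Hence

$$\sum_j(G_j-y)_+\le\Sigma_n\quad\text{whenever }y\ge\Sigma_n/J.\tag{6.8}$$

Choose $M$ with $E[G^2;G^2>M]<\epsilon$. Replacing $c^2$ by $\min(c^2,ML)$ changes $V$ by at most $\epsilon L$. By the strong law, it eventually changes $\sum_Ic(X_j)^2$ by at most $\epsilon nL$. For the truncated variables, (6.1) with $\mu=nL$ and $x=\epsilon nL$ has exponent of order $n$, which exceeds $t$. This gives the first part of (6.5).

Take $U=\tau R/J$, with $\tau>0$ fixed. By (6.8), the second sum in (6.5) is eventually at most $L^{1/2}\Sigma_n=o(R)$. The exponent in Lemma 2 is

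$$\frac{\epsilon J}{2\tau}\log\Big(1+\frac{4\epsilon\tau L}{J\sigma^2}\Big).$$

By (3.1), this exceeds $t$ for large $n$ if $\tau$ is small enough. Thus (6.2) holds eventually for each $\epsilon>0$. ∎

**Proof of Theorem 2.** Property (6.2) has just been proved. The right side of (6.6) is $O(\lambda L/n^2)=o(L/n)$ a.s. It remains to find $u$ and $v$ for Lemma 3.

*Preliminary bounds.* The hypothesis gives $J^2\chi\le Cn$. Also $\chi\ge C^{-1}\lambda J/n\ge C^{-1}J^2n^{\eta-1}$. Hence $J^2\le Cn^{1-\eta/2}$, and so

$$J\chi/\lambda\le J/\lambda+J^2n^{-1}\log n\le Cn^{-\eta/3}.$$

Together with (3.3), this gives

$$\frac{J\chi}{\lambda}+\frac{J\chi(\sigma^2+\sup\beta^2)}{L}\le Cn^{-\eta/3}.\tag{6.9}$$

If $z<1$, increase $\lambda$ until $z=1$. This changes $\chi$ by a factor of at most 2. It preserves (6.9), the bound $\chi\le CJ$, and the bounds on $r$ and $|a|$ in (3.3). So it may be assumed that $z\ge1$, and then

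$$n\chi/\lambda=J\log n/\log(1+z)\le2J\log n.\tag{6.10}$$

Put $P=(n/\chi)^{1/2}$, so that $\Sigma_n=o(P)$ a.s. Fix $\rho>0$, to be chosen last. In the next two steps every exponent is at least $(J/80\tau)\log(1+C^{-1}n^{\eta/6})$, where $C$ may depend on $\rho$ and $\tau$. A small $\tau$, depending only on $\eta$, therefore makes all the exceptional events rare.

*Verification of (6.3).* Put $x=\rho P(\lambda L)^{1/2}$. By (6.9) and (6.10), $n\sup|\beta|=o(x)$. Given $X_i$, apply Lemma 1 to the variables $a(X_i,X_j)$, $j\in I$, with truncation level $\tau x/J$ and variance bound $CnL$. The exponent is

$$\frac{J}{2\tau}\log\Big(1+\frac{\tau\rho^2\lambda}{CJ\chi}\Big).$$

By (6.8), the excess is eventually at most $(\lambda L)^{1/2}\Sigma_n=o(x)$. Thus $|s(X_i)|\le2x$ eventually, and (6.3) holds with

$$u=4\rho^2\lambda LP^2.$$

Note that $u\ge2nL$ for large $n$, since $\lambda/\chi\to\infty$.

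*Verification of (6.4).* Put $\Gamma=(\lambda L^2)^{1/4}$ and $K=\rho P\Gamma$. By (3.1) and (3.3), $\|\xi_j\|_4\le\Gamma G_j$. By (6.9) and (6.10),

$$\|n\beta\|_4^4\le n^3L\sup\beta^2=o(K^4).$$

It is therefore enough to show that $\|\sum_I\xi_j\|_4\le K$ eventually.

Relabel $I$, and put $S_k=\sum_{j\le k}\xi_j$ and $\tilde S_k=S_k1\{\|S_k\|_4\le K\}$. Define

$$\Delta_j=\int\tilde S_{j-1}^3\xi_j\,dF,\qquad T_j=\int\tilde S_{j-1}^2\xi_j^2\,dF.$$

For real numbers, $(y+y')^4\le y^4+4y^3y'+8y^2y'^2+3y'^4$. So as long as $\|S_j\|_4\le K$ for all $j<k$,

$$\|S_k\|_4^4\le4\sum_{j\le k}\Delta_j+8\sum_{j\le k}T_j+3\Gamma^4\sum_jG_j^4.\tag{6.11}$$

For the last term, $n/J^2=P^2\chi/J^2\le CP^2$. Hence

$$\sum_jG_j^4\le\Sigma_n^4+(\Sigma_n/J)^2\sum_jG_j^2=o(P^4)\quad\text{a.s.},$$

and the last term of (6.11) is $o(K^4)$.

For the first term, let $A$ be the integral operator with kernel $a$. If $\|\phi\|\le1$, then

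$$\|A\phi\|_4^2\le\|A\phi\|\,\|A\phi\|_\infty\le C\sigma L^{1/2}.$$

By duality, $E(\Delta_j^2\mid\mathcal F_{j-1})\le CK^6\sigma L^{1/2}$. Also $|\Delta_j|\le K^3\Gamma G_j$. Apply Lemma 1 with $x=K^4/20$ and truncation level $\tau K^4/J$. The exponent is at least

$$\frac{J}{40\tau}\log\Big(1+\frac{(\lambda L)^{1/2}}{CJ\chi\sigma}\Big),$$

and by (6.9) the fraction inside the logarithm is at least $C^{-1}n^{\eta/3}$. By (6.8), the excess is eventually at most $K^3\Gamma\Sigma_n=o(K^4)$. Hence all the partial sums of the $\Delta_j$ are eventually at most $K^4/20+o(K^4)$.

For the middle term, $T_j\le K^2\Gamma^2G_j^2$, and the conditional mean of $T_j$ is $\int\tilde S_{j-1}^2r^2\,dF\le CLK^2$. Since $\chi^2\le CJ\chi$, (6.9) gives

$$nLK^2/K^4=\chi/(\rho^2\lambda^{1/2})\le Cn^{-\eta/6}.$$

Apply (6.1) to $\min(T_j,\tau K^4/J)$, with $x=K^4/40$ and $\mu=Cn^{-\eta/6}K^4$. Eventually the truncation affects only the indices of the $J$ largest $G_j$, and these contribute at most $K^2\Gamma^2\Sigma_n^2=o(K^4)$. So $\sum T_j\le K^4/40+o(K^4)$ eventually.

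The right side of (6.11) is thus eventually less than $K^4$. By induction, $\|S_k\|_4\le K$ for all $k$. This proves (6.4) with

$$v=16K^4=16\rho^4\lambda L^2P^4.$$

*Verification of (6.7).* Its left side equals

$$\frac{\epsilon n\chi}{8\rho^2\lambda}\log\Big(1+\frac{\epsilon\chi}{4\rho^2}\Big).$$

Since $\log(1+z)\le z^{1/2}$, one has $\chi\ge z^{1/2}$, and so $\log(1+\chi)\ge\frac12\log(1+z)$. If $\rho^2\le\epsilon/4$, then by (6.10) the display is at least $\epsilon J\log n/(16\rho^2)$. This exceeds $t$ when $\rho$ is small. Lemma 3 completes the proof. ∎

**Proof of Theorem 4.** Choose $\omega=\omega_n\to0$ so that the left side of (3.5), and of (3.6) when it is assumed, is less than $\omega^2L$. By Markov's inequality, $[\phi]<y$ implies that $|\phi|>y$ has probability at most $e^{-t}$. Also $\|\phi\|_8\le[\phi]$.

Take $U=\omega(nL)^{1/2}/t$. Outside a rare event no $c(X_j)$ exceeds $U$, and

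$$E(c^2-U^2)_+\le\|c\|_4^2e^{-t/2}=o(L).$$

Apply (6.1) to $\min(c^2,U^2)$, with $\mu=nL$ and $x=\epsilon nL$. The exponent is $\epsilon t^2\log(1+\epsilon)/(2\omega^2)$, so (6.5) holds eventually. The exponent in Lemma 2 is at least $(\epsilon t/\omega)\log(1+2\epsilon/\omega)$. This proves (6.2), and hence (1.1).

Now assume (3.6). Outside a rare event, the right side of (6.6) is at most $\omega^2L/n$. For $i\notin I$, except with probability $(n+2)e^{-t}$,

$$|\beta(X_i)|\le\omega(L/t)^{1/2},\qquad r(X_i)\le U,\qquad \max_{j\in I}|a(X_i,X_j)|\le\omega nL^{1/2}t^{-3/2}.$$

Given $X_i$, apply Lemma 1 with $x=3\omega n(L/t)^{1/2}$, variance bound $nU^2$, and the last bound as truncation level. The exponent is $\frac32t\log4$. So with $u=16\omega^2n^2L/t$,

$$P\{s(X_i)^2>u\}\le(n+4)e^{-t}.$$

This gives (6.3). Moreover $L\le n[\beta]^2+[r]^2\le2\omega^2nL/t$, so $u\ge8nL$.

By Minkowski's inequality, $(Es(X_i)^8)^{1/8}\le n[\beta]+n[a]\le2n^2L^{1/2}$. The Schwarz inequality then gives

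$$E\int s^41\{s^2>u\}\,dF\le Cn^9L^2e^{-t/2}.$$

Outside a rare event this integral is at most $n^2L^2$. Combined with (6.2), this proves (6.4) with $v=3nLu$. The left side of (6.7) is $\epsilon t\log(1+\epsilon/3)/(32\omega^2)$, so Lemma 3 applies. ∎

## 7. Proof of Theorem 3

Sufficiency follows from Theorems 1 and 2. The two necessity statements are proved together, with $\chi$ replaced by 1 in the case of ISE. For one partition, let $N_l$ be the number of observations in cell $l$, and let $S_l$ be the sum of their responses. Let $Q$ denote the relevant one of

$$\frac{\mathrm{ISE}}{\mathrm{MISE}}=\frac1n\sum_{l=1}^\lambda S_l^2,\qquad \frac{\mathrm{ASE}}{\mathrm{MISE}}=\frac{\lambda}{n^2}\sum_{l=1}^\lambda N_lS_l^2.$$

Condition on $Y_1,Y_2,\dots$. The cell labels are then independent and uniform, both across observations and across partitions. After discarding a null set, the following may be assumed.

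(a) For large $n$, $\sum Y_j^2\le2n$ and $|\sum Y_j|\le n^{1/2}\log n$. The sum of $Y_j^2$ over any $o(n)$ indices is $o(n)$. A positive fraction of the $|Y_j|$ exceed some positive constant.

(b) For a single partition into $\lambda-1$ equal cells, $Q\to1$ in conditional probability. This follows from the Corollary with $J=1$ and Fubini's theorem.

Suppose that $\chi\Sigma_n^2/n$ is bounded away from 0 along a subsequence. All limits below are along this subsequence, and constants may depend on the responses. Since $\chi\le2J$ and $\Sigma_n=o(Jn^{1/2})$, necessarily $J\to\infty$.

By (a), the $J$ largest $|Y_j|$ sum to at least $\Sigma_n/C$. Among them, those of one sign carry at least half of the sum. Keeping the largest of these gives a set $\mathcal A$ of at most $J/8$ indices for which $H=|\sum_{\mathcal A}Y_j|\ge\Sigma_n/C$. Consequently

$$C^{-1}\max(n/\chi,\,J^2)\le H^2\le2Jn=o(n\lambda).\tag{7.1}$$

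*A change of measure.* Put $p=(1+\chi/32)/\lambda$ in the case of ASE with $z\ge1$, and $p=1/\lambda$ otherwise. In all cases $p\asymp\chi/\lambda$. Define a new law $\tilde P$ for the labels of one partition as follows. The indices in $\mathcal A$ go to cell 1. Independently, each other index goes to cell 1 with probability $p$, and otherwise to a uniformly chosen one of the remaining cells.

The Kullback–Leibler divergence of $\tilde P$ from the original law is at most

$$\#\mathcal A\cdot\log\lambda+np\log(p\lambda)\le\tfrac14J\log n.\tag{7.2}$$

To check this when $p\ne1/\lambda$, put $y=\chi/32$ and note that for $z\ge1$,

$$(1+y)\log(1+y)\le y[1+\log(1+y)]\le4y\log(1+z)=z/8.$$

*Cell 1.* Let $\mathcal M$ be the set of indices in cell 1 under $\tilde P$. One has

$$\log n\le np\le C(n/\lambda+J\log n),\qquad p\le Cn^{-\eta}\log n.$$

By (7.1) and $\chi\le2J$, $H^2\ge C^{-1}Jn^{1/3}$. Also $n/\lambda=o(n/\chi)$. Therefore $np=o(H^2)$, and

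$$\tilde E\Big(\sum_{\mathcal M\setminus\mathcal A}Y_j\Big)^2\le2np+p^2(n^{1/2}\log n+H)^2=o(H^2).$$

With $\tilde P$-probability tending to one, $H/2\le|S_1|\le2H$ and $N_1\ge np/2$. Cell 1 then contributes at least $C^{-1}\chi H^2/n$ to $Q$, and this is at least $2\gamma$ for some constant $\gamma>0$.

*The other cells.* Give every index an auxiliary label, uniform on $\{2,\dots,\lambda\}$ and independent of $\mathcal M$. Use it as the true label for the indices outside $\mathcal M$. Let $Q(I,I')$ be $Q$ computed from the auxiliary labels, with $N_l$ counting only indices in $I$, and $S_l$ summing only over $I'$. Write $\mathcal N=\{1,\dots,n\}$. Cells $2,\dots,\lambda$ contribute $Q(\mathcal M^c,\mathcal M^c)$, and (b) gives $Q(\mathcal N,\mathcal N)\to1$ in probability.

Put

$$B(I')=n^{-1}\Big[\sum_{I'}Y_j^2+\lambda^{-1}\Big(\sum_{I'}Y_j\Big)^2\Big].$$

For fixed sets $I$ and $I'$, the mean and variance of a cell sum give

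$$EQ(I,I')\le2B(I')\ \text{ for ISE},\qquad EQ(I,I')\le C\Big[\frac\lambda n+\frac{\#I}{n}B(I')\Big]\ \text{ for ASE}.$$

Now $\#\mathcal M=o_p(n)$. So by (a) and (7.1), $B(\mathcal N)=O(1)$ and $B(\mathcal M)=o_p(1)$. It follows that $Q(\mathcal N,\mathcal M)=o_p(1)$, and for ASE also that $Q(\mathcal M,\mathcal N)=o_p(1)$. In both cases $Q(\mathcal M^c,\mathcal N)\to1$ in probability. The triangle inequality gives

$$Q(\mathcal M^c,\mathcal M^c)^{1/2}\ge Q(\mathcal M^c,\mathcal N)^{1/2}-Q(\mathcal N,\mathcal M)^{1/2}=1-o_p(1).$$

*Conclusion.* The event $\mathcal E=\{Q\ge1+\gamma\}$ has $\tilde P$-probability at least $1/2$ for large $n$. The entropy inequality says that $\tilde P(\mathcal E)\log[1/P(\mathcal E)]$ is at most the divergence plus $\log2$. By (7.2), $P(\mathcal E)\ge n^{-J/2}/4$.

The $n^J$ partitions are conditionally independent, so with conditional probability tending to one some partition has $Q\ge1+\gamma$. This therefore happens for infinitely many $n$ with conditional probability one. Hence uniform convergence fails almost surely on the event that $\chi\Sigma_n^2/n$ does not tend to 0. ∎
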